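# THE EXPANDING PRODUCTION PROBLEM WITH A GENERAL REQUIREMENT SCHEDULE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Known requirements for one item are to be met over $T$ periods at least cost. The production rate may rise but never fall, and all costs are linear. Johnson and Dantzig solved this problem directly when the cumulative requirements are convex.

We give a ruler construction that solves it for any requirements in one forward pass. For integer data of magnitude at most $U$, it finds an exact optimum in $O(T^{3/2}\log^2(TU))$ arithmetic operations and comparisons. The best earlier bound that we know for an exact solution is quadratic in $T$. The gain comes from a bound of $(TU)^{O(\sqrt T)}$ on the number of linear pieces in the value functions. The square root in that bound cannot be replaced by a smaller power.

## 1. INTRODUCTION

Linear programs over many periods are now easy to solve approximately. Exact solution is slower, because the choice between two bases may depend on a quantity exponentially small in the number of periods, even when the data are small integers. We show how to avoid much of this expense in one of the oldest such programs.

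The problem is the expanding production problem of Johnson and Dantzig [1], a relative of the model of Hoffman and Jacobs [2]. Theorem 1 of [1] shows that any given basis can be solved with a ruler, and Theorem 2 gives the optimal basis for a convex requirement schedule. For other schedules, [1] offers simplex iterations with no bound on their number.

Later bounds come from general methods. Tardos's algorithm [3] is strongly polynomial for this matrix, and strongly polynomial bounds of high degree have recently been announced for all linear programs (see [4]). Written in second differences, the problem has bounded treewidth. The method of Dong, Lee and Ye [5] therefore reaches accuracy $\varepsilon$ in expected time $\tilde O(T\log(1/\varepsilon))$. To obtain an exact solution, they take $\log(1/\varepsilon)$ at least of the order of the logarithm of the largest subdeterminant. Subdeterminants here can be exponential in $T$, so the resulting bound is $\tilde O(T^2)$ for polynomially bounded data.

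Our construction is deterministic and exact, and allows any requirement schedule. It takes

- $O(T^{3/2}\log^2(TU))$ operations for integer data of magnitude at most $U$;
- $O(T^3)$ operations for arbitrary real data;
- $O(T\log^2T)$ operations for real data whose unit costs do not vary with time.

The first bound is the main result. To our knowledge it is the first subquadratic bound for exact solution with polynomially bounded data. We count arithmetic operations and comparisons at unit cost and make no claim about bit operations. The model with decreasing production, also discussed in [1], is not treated.

The result rests on three properties of the system:

(1) The solutions for one horizon, as a terminal price varies, are obtained by running backward through solutions for shorter horizons.

(2) For integer costs, only $O(T\log(TU))$ such backward runs occur.

(3) For integer data, each run contains at most $(TU)^{O(\sqrt T)}$ linear pieces, and can be copied in time logarithmic in that bound.

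Several tools are borrowed. The ruler geometry and the use of the lower hull of the costs come from [1]. Our optimality test is a discrete form of the price argument of Dworczak and Martini [6], who meet the same kind of convex majorant problem in information design. Varying a cost coefficient is the method of Gass and Saaty [7], which Murty [8] showed to be exponential in general. Tseng and Luo [9] kept piecewise linear value functions in balanced trees, and balanced trees with shared subtrees appear in Myers [10] and Rytter [11].

## 2. THE PROBLEM AND ITS REDUCTION

We use the reduced form given in [1]. Let

$y_t$ = the increase in the production rate at time $t$;

$R_t$ = the cumulative requirement at time $t$, net of what the initial stock and rate supply;

$\bar R_t$ = the total cost of expansion, production and storage caused by a unit increase in rate at time $t$, with $\bar R_T=0$.

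The problem is to

$$\text{minimize }\sum_{t=0}^{T-1}\bar R_ty_t\quad\text{subject to}\quad X(t)=\sum_{j<t}(t-j)y_j\ge R_t\ \ (t=1,\dots,T),\quad y\ge0.\tag{1}$$

*Integer data* means that all $R_t$ and $\bar R_t$ are integers of absolute value at most $U$. We take $T,U\ge2$. If the original data for the individual periods are integers bounded by $V$, then $U=O(T^2V)$ suffices.

The problem is always feasible, and is unbounded if some $\bar R_t<0$. Assume therefore that $\bar R_t\ge0$. Since $X\ge0$, we may also assume $R_t\ge0$.

Let $0=t_0<t_1<\dots<t_n=T$ be the dates of the vertices of the lower convex hull of the points $(t,\bar R_t)$. Extend the hull by zero beyond $T$. Let $m_j$ be its increase in slope at $t_j$ for $j\ge1$, and put $m_0=0$. Then $m_j>0$ for $0<j<n$, and $m_n\ge0$. The hull is the function $\sum_jm_j(t_j-t)_+$, so

$$\sum_t\bar R_ty_t\ \ge\ \sum_jm_jX(t_j),$$

with equality if $X$ bends only at the dates $t_j$. Replacing a feasible $X$ by its linear interpolant at these dates preserves feasibility and leaves the right side unchanged.

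Call $X$ a *plan* on $[0,t_i]$ if it is convex, is linear between consecutive dates $t_j$, and satisfies $X(0)=0$ and $X(t)\ge R_t$ for $t=1,\dots,t_i$. To solve (1), it suffices to minimize $\sum_jm_jX(t_j)$ over plans on $[0,T]$.

For later use, note that for $i\ge1$,

$$\sum_{j\ge i}m_j=\frac{\bar R_{t_{i-1}}-\bar R_{t_i}}{t_i-t_{i-1}},\qquad \sum_{j\ge i}m_jt_j=\bar R_{t_i}+t_i\sum_{j\ge i}m_j.\tag{2}$$

For integer costs this gives $\sum_jm_j\le U$, and $m_j\ge T^{-2}$ when $0<j<n$.

## 3. PRICES AND OPTIMALITY CONDITIONS

For $i\ge1$ and a *price* $a\ge0$, let $W_i(a)$ be the minimum of

$$C_{i,a}(X)=\sum_{j<i}m_jX(t_j)+aX(t_i)$$

over plans on $[0,t_i]$. A *state at $i$* consists of a price $a\in[0,m_i]$ and a plan optimal at that price. Its *height* is $h=X(t_i)$, and $p$ denotes the slope of its last segment. At $i=0$ we allow every price $a\le0$, with $h=0$ and $p=-\infty$.

We seek a state at $n$ with price $m_n$. Every state satisfies

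$$W_i(a')\le W_i(a)+(a'-a)h\qquad(a'\ge0),\tag{3}$$

so its height is a supporting slope of the concave function $W_i$.

Let $k<i$, with prices $a$ at $k$ and $a'$ at $i$. The *load* between them consists of the weights

$$m_k-a,\ m_{k+1},\ \dots,\ m_{i-1},\ a'$$

placed at the dates $t_k,\dots,t_i$. Write $L(Y)$ for the sum of these weights times the values of $Y$ at their dates. For plans $Y$ we have $C_{i,a'}(Y)=C_{k,a}(Y)+L(Y)$. The *moment* of the load about $s$ is the value of $L$ on the function $t-s$.

A *lever* is a triple $(k,s,i)$, with $s$ an integer and $t_k<s<t_i$. It maps a point $(a,h)$ to $(a',h')$, where

$$a'=\frac{(m_k-a)(s-t_k)+\sum_{k<j<i}m_j(s-t_j)}{t_i-s},\qquad h'=R_s-\frac{t_i-s}{s-t_k}(h-R_s).\tag{4}$$

The first formula makes the moment about $s$ zero. The second follows a straight line from $(t_k,h)$ through $(s,R_s)$ to the date $t_i$. Each formula is a decreasing affine function of one variable, and their slopes are reciprocal.

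**Lemma 1:** Suppose that $a\le m_k$, and that $a'$ is given by (4) and is nonnegative.

(i) If $Y$ is convex on $[t_k,t_i]$ with $Y(s)\ge R_s$, and $\ell$ is a line through $(s,R_s)$, then $L(Y)\ge L(\ell)$.

(ii) Continue the plan of a state at $k$ with price $a$ along the line through $(s,R_s)$, up to $t_i$. If the result is a plan, it is optimal at price $a'$.

Proof: The weights are nonnegative and their moment about $s$ is zero. On any line, $L$ therefore equals the total weight times the value of the line at $s$. Comparing $Y$ with a supporting line at $s$ gives (i). The plan in (ii) minimizes both $C_{k,a}$ and $L$, hence their sum. ∎

## 4. CONSTRUCTION FOR A GENERAL REQUIREMENT SCHEDULE

A *staircase* is a path of finitely many horizontal and vertical segments in the $(a,h)$ plane, along which $a$ never decreases and $h$ never increases. Its first segment may be a ray. Let $\Gamma_0$ be the horizontal ray of states at $0$, ending at $(0,0)$.

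**Theorem 1:** For any real requirements, the construction below produces staircases $\Gamma_1,\dots,\Gamma_n$, with $\Gamma_i$ running from $a=0$ to $a=m_i$. Each point of $\Gamma_i$ carries a state at $i$ with that price and height. In particular, the last point of $\Gamma_n$ carries an optimal solution of (1).

While $\Gamma_i$ is being drawn, we keep a price $a$, a point $w$ on an earlier staircase $\Gamma_k$, and a line $\ell$ through $(t_k,h(w))$. The current plan follows the plan of $w$ up to $t_k$ and then follows $\ell$. The current point is $(a,\ell(t_i))$, and $w$ is called its *parent*.

**Step 1 (start).** Put $a=0$, and consider the new requirement points $(t,R_t)$ with $t_{i-1}<t\le t_i$.

If $i>1$ and the line with which $\Gamma_{i-1}$ ended passes strictly above all these points, retain its final $k$, $w$ and $\ell$.

Otherwise make a *fresh start*. Put $k=i-1$, let $w$ be the last point of $\Gamma_{i-1}$, and let $\ell$ be the line of least slope through $(t_k,h(w))$ lying on or above the new points.

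In either case, begin $\Gamma_i$ with the vertical ray $a=0$, $h\ge\ell(t_i)$. The points above its foot have the last point of $\Gamma_{i-1}$ as parent.

**Step 2 (hold).** Let the *pivot* $s$ be the last date in $(t_k,t_i]$ at which $\ell$ touches a requirement point. Keep the plan fixed. If $s=t_i$, raise $a$ to $m_i$. Otherwise raise $a$ until it equals $m_i$ or the moment about $s$ is zero. If $a=m_i$, the staircase is finished. If not, go to Step 3.

Interpretation: Weight is added at the right end of the ruler until the ruler balances on the pivot.

**Step 3 (turn).** Move $w$ backward along $\Gamma_k$, taking its image under the lever $(k,s,i)$ as the current point. Stop at the first of the following events, with ties resolved in the order listed.

(a) The price reaches $m_i$. The staircase is finished.

(b) The slope of $\ell$ equals $p(w)$. Replace $w$ by its parent, change $k$ accordingly, and go to Step 2.

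(c) The line touches a requirement point at a date in $(s,t_i]$. Go to Step 2.

Interpretation: The ruler turns clockwise about the pivot, while the earlier part of the plan retraces solutions already found. In (b), the bend at $t_k$ has straightened out.

The ray, and each portion drawn by one execution of Step 2 or Step 3, will be called a *run*. A run may be a single point. Where runs meet they describe the same plan, and in (b) the parent supplied by any of them may be used.

Proof of Theorem 1: We use induction on $i$. We also prove that on $\Gamma_i$ the slope $p$ is a continuous increasing function of $h$, affine on each run and tending to infinity along the ray.

The construction maintains the following condition:

(∗) The current plan is optimal at the current price, and $\ell$ touches a requirement point at a date in $(t_k,t_i]$ about which the load has nonpositive moment.

In Step 1 we have $C_{i,0}=C_{i-1,m_{i-1}}$. Every plan extending the last plan of $\Gamma_{i-1}$ is thus optimal at price zero, including those on the ray. At a fresh start the new slope is at least the old one, and the load is zero. Otherwise the load is the one with which $\Gamma_{i-1}$ ended, together with a zero weight at $t_i$. So (∗) holds in both cases.

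In Step 2, choosing the last touching date cannot increase the moment, since the weights are nonnegative. If $s=t_i$, the plan has the least possible terminal height and remains optimal at every higher price. If $s<t_i$, the balancing price $a^*$ is at least the current price. The plan is optimal at $a^*$ by Lemma 1, and hence at every price between the two.

At the beginning of Step 3 the current point is the lever image of $w$. As $w$ moves backward, its price does not increase, while $h(w)$ and $p(w)$ do not decrease. Thus $a$ does not decrease, and $\ell$ can only rise to the left of $s$ and fall to the right. The requirements remain satisfied up to event (c), and convexity at $t_k$ holds up to event (b). Lemma 1 gives optimality throughout.

The lever preserves horizontal and vertical segments, so the path drawn is a staircase. It is also invertible, so the state changes only when the point moves. The slope varies continuously. It is constant during a hold, equals $(h-R_s)/(t_i-s)$ during a turn, and is affine and increasing in $h$ on the ray. This proves the assertions about $p$.

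In event (b), the last segment of the plan of $w$ lies on $\ell$, so changing the parent leaves the plan unchanged. It adds nonnegative weights to the load, all at dates before $s$. Condition (∗) is preserved.

Some event must occur. If $k\ge1$, then $p(w)$ tends to infinity along the ray of $\Gamma_k$. If $k=0$, the price tends to infinity. Finally, (b) decreases $k$, (c) increases $s$, and neither change is reversed while $\Gamma_i$ is drawn. The construction therefore ends after $O(T)$ runs. ∎

**Example 1.** Suppose that $R$, with $R_0=0$, is convex. Every start is fresh and has pivot $t_i$, so no turn occurs. The plan interpolates $R$ at the dates $t_i$. This recovers the convex case solved in Theorem 2 of [1].

**Example 2.** Let $(R_1,\dots,R_4)=(2,2,7,7)$ and $(\bar R_0,\dots,\bar R_3)=(16,11,6,3)$. There are weights $2$ and $3$ at dates $2$ and $4$.

After its ray, $\Gamma_1$ runs from $(0,4)$ to $(2,4)$. The first turn of $\Gamma_2$, about $s=3$, maps this segment to the segment from $(0,10)$ to $(2,10)$. The parent then climbs the ray of $\Gamma_1$ until (b) occurs at $(2,28/3)$. A second turn ends at $(3,28/3)$. The optimal plan is $X(t)=7t/3$, with cost $112/3$.

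## 5. THE NUMBER OF RUNS

**Theorem 2:** The whole construction has $O(T^2)$ runs. If the $\bar R_t$ are integers bounded by $U$, it has $O(T\log(TU))$ runs.

Proof: The first assertion follows from #4.

The pivot never decreases, even between staircases, because a fresh start at $i$ places it after $t_{i-1}$. Events (a) and (c) therefore occur at most $2T$ times in all. It remains to show that event (b) leaves a given index $k$ only $O(\log(TU))$ times.

Suppose that it leaves $k$ while $\Gamma_i$ is being drawn, with pivot $s$. Just before the change of parent, the moment is zero and $a\le m_i$. Hence

$$\sum_{k<j\le i}m_j(t_j-s)\ge0.$$

Let $M$ be the sum of $m_{k+1},\dots,m_i$, let $\mu$ be their mean date, and put $D=t_i-\mu\ge0$. (If $k$ is left more than once, then $k+1<n$ and $M>0$.) We have shown that $\mu\ge s$.

Let primes refer to the next occasion on which $k$ is left. The parent index can increase only at a fresh start, so one has intervened. It follows that $\mu'\ge s'\ge t_i+1$. Taking moments about $\mu'$ gives

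$$M(D+1)\le M(\mu'-\mu)=\sum_{i<j\le i'}m_j(t_j-\mu')\le(M'-M)D'.$$

Since $M'^2\ge4M(M'-M)$,

$$M'^2(D'+1)\ge4M^2(D+1).\tag{5}$$

By (2), the quantity $M^2(D+1)$ lies between $T^{-4}$ and $U^2(T+1)$. It can quadruple only $O(\log(TU))$ times. ∎

## 6. THE NUMBER OF LINEAR PIECES

By (3), the maximal horizontal segments of $\Gamma_i$ correspond to the linear pieces of $W_i$ on $[0,m_i]$. Let $N\ge1$ be the largest number of these for any $i$.

**Theorem 3:** For real data, $N=O(T2^T)$. For integer data, $N\le(TU)^{O(\sqrt T)}$.

We count *corners*, the points where a horizontal and a vertical segment meet. A corner interior to a turn is the lever image of a corner on an earlier staircase. Every other corner is an end of a run, and will be called *new*. Each staircase has $O(T)$ new corners.

While $\Gamma_i$ is drawn, no portion of an earlier staircase is traversed twice. If $N_i$ is the number of corners of $\Gamma_i$, then $N_0=0$ and

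$$N_i\le O(T)+\sum_{k<i}N_k.\tag{6}$$

This proves the first assertion. For the rest of the section, assume integer data and put $B=\lceil\sqrt T\rceil$.

A *route* $\rho$ from $k$ to $l$, where $1\le k<l$, is a sequence of at most $B$ levers leading from $k$ to $l$, each beginning where the preceding one ends. It acts by

$$(a,h)\mapsto(a/\alpha+\delta,\ \alpha h+\beta),\qquad\alpha\ne0.$$

From an initial height $h$, its lines form a polygon on $[t_k,t_l]$. Let $H_\rho$ be the set of $h$ for which this polygon is convex and meets the requirements in $(t_k,t_l]$. Let $A_\rho$ be the set of $a$ for which the price at every index $j$ visited, including $k$ and $l$, lies in $[0,m_j]$. Both sets are defined by affine inequalities and are closed intervals. Call the route *admissible* at the points of $A_\rho\times H_\rho$.

For two points $z=(a,h)$ and $z'=(a',h')$, put

$$E(z,z')=(a-a')(h'-h).$$

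If they lie on one staircase, this is the area of the rectangle they span.

**Lemma 2:** Let $\rho$ and $\rho'$ be routes from $k$ to $l$, admissible at $z$ and $z'$ respectively. Then $E(\rho z,\rho'z')\ge E(z,z')$.

Proof: Write $\rho z=(b,g)$ and $\rho'z'=(b',g')$, and let $Y,Y'$ be the two polygons. The loads along $\rho$ add up to

$$L(Z)=(m_k-a)Z(t_k)+\sum_{k<j<l}m_jZ(t_j)+bZ(t_l).$$

Define $L'$ similarly. Lemma 1(i), applied to each lever, gives $L(Y')\ge L(Y)$ and $L'(Y)\ge L'(Y')$. Adding these inequalities,

$$0\le(L-L')(Y'-Y)=(a'-a)(h'-h)+(b-b')(g'-g).\qquad∎$$

We now use integrality. By (2), the coefficients in (4) are fractions of $O(\log(TU))$ bits. The following numbers therefore have $O(B\log(TU))$ bits:

- the coefficients $\alpha,1/\alpha,\beta,\delta$ of any route;
- the finite endpoints of $A_\rho$ and $H_\rho$;
- the argument at which the height maps of two routes agree, when their slopes differ, and likewise for the price maps.

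Choose $K=(TU)^{O(B)}$ bounding all their denominators. Two distinct numbers on this list differ by at least $K^{-2}$. Put $\varepsilon=K^{-4}/2$.

**Lemma 3:** Fix $k$, $l$ and a point $z=(a,h)$. Let $S$ be a set of corners of $\Gamma_l$, each the image of $z$ under a route from $k$ to $l$ admissible at $z$. If every pair in $S$ spans an area less than $\varepsilon^2$, then $|S|\le4$.

Proof: The rectangle spanned by the first and last points of $S$ contains the others. Hence either all the heights in $S$ differ by less than $\varepsilon$, or all the prices do.

Consider the first case. A horizontal or vertical line contains at most two corners, so we may assume that the heights are not all equal. Choose one route for each point of $S$.

Two chosen routes with $\alpha=\alpha'$ have $|\beta-\beta'|<\varepsilon$, so their height maps coincide. If $\alpha\ne\alpha'$, their height maps agree at an argument whose distance from $h$ is less than $\varepsilon K^2=K^{-2}/2$. Any two such arguments are equal, since they differ by less than $K^{-2}$. Thus all the chosen height maps agree at one number $h^*\ne h$.

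Moreover, $h^*\in H_\rho$ for every chosen route. Otherwise an endpoint of $H_\rho$ would lie between $h^*$ and $h$, distinct from $h^*$ but closer to it than $K^{-2}$.

Take two chosen routes $\rho,\rho'$, and let $b,b'$ be their images of the price $a$. Apply Lemma 2 with $\rho$ at $(a,h^*)$ and $\rho'$ at $(a,h)$, and then with the two initial heights exchanged. The initial value of $E$ is zero both times, so

$$(b-b')\,\alpha'\,(h-h^*)\ge0,\qquad (b-b')\,\alpha\,(h-h^*)\le0.$$

If $\alpha$ and $\alpha'$ have the same sign, then $b=b'$. Hence $S$ lies on at most two vertical lines and has at most four points.

The second case follows by exchanging prices and heights. This replaces $\alpha,\beta,H_\rho$ by $1/\alpha,\delta,A_\rho$ and leaves $E$ unchanged. ∎

Proof of Theorem 3 for integer data: Trace each corner of $\Gamma_i$ backward through turns until a new corner is reached. Divide the indices $1,\dots,n$ into at most $B$ blocks, each of at most $B$ consecutive indices. The *itinerary* of a corner consists of its new ancestor and the last index visited in each block that its ancestry visits. There are $O(T^2)(B+1)^B$ possible itineraries.

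Consecutive distinct indices of an itinerary, starting with that of the new ancestor, are joined by at most $B$ levers. These form an admissible route, because their polygon is part of a plan and their prices belong to states.

Every corner has height between $0$ and $TU$. Indeed, its last line starts at a nonnegative height and touches a requirement point at least one period later, so its slope is at most $U$.

Divide $[0,m_i]$ into $O(TU^2/\varepsilon^2)$ intervals of length less than $\varepsilon^2/(TU)$. Consider the corners with a given itinerary and with price in a given interval. Any two span an area less than $\varepsilon^2$. By Lemma 2, so do their ancestors at each index of the itinerary.

These corners have a single ancestor at the first index. By Lemma 3, the number of distinct ancestors grows by a factor of at most four from each index to the next. There are therefore at most $4^B$ such corners, and

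$$N_i\le O(T^2)(B+1)^B\cdot O(TU^2K^8)\cdot4^B=(TU)^{O(\sqrt T)}.\qquad∎$$

## 7. THE COMPUTATION

**Theorem 4:** An exact optimal solution of (1) can be found deterministically, for any requirement schedule, with the following numbers of arithmetic operations and comparisons:

(i) $O(T^{3/2}\log^2(TU))$ for integer data;

(ii) $O(T^3)$ for real data;

(iii) $O(T\log^2T)$ for real data in which $\bar R_0,\dots,\bar R_{T-1}$ have constant second differences, as they do when the unit costs are independent of time.

Proof: We first show that each run costs $O(\log(TN))$ operations, apart from $O(T\log T)$ operations in all.

*Storing the staircases.* Keep the maximal segments of the part of each staircase after its ray as the leaves of an AVL tree. Each node records the ends of the path below it. AVL trees can be searched, split and concatenated in time logarithmic in their number of leaves [12]. If every node that would be changed is copied instead, the same bounds hold and the original trees remain available [10, 11].

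Attach to each pointer a map $(a,h)\mapsto(a/\alpha+\delta,\alpha h+\beta)$, to be applied to everything below it. A negative $\alpha$ also reverses the order. On visiting a node, copy it, apply the incoming map to its recorded ends, and compose that map into its two outgoing pointers, exchanging them if necessary. This takes constant time per node.

We can now cut out any portion of an earlier staircase, apply a lever to it, and append it to $\Gamma_i$, in $O(\log(2N))$ operations. A hold, or the image of a finite portion of a ray, is a single leaf. If two collinear segments meet at a joint, split them off and replace them by one leaf. Every tree then has $O(N)$ leaves.

Keep also an ordered list of the runs of each staircase, recording their ends, their end slopes, and their lever or fixed parent. Points along a staircase are ordered by $a-h$. Binary search in this list gives the slope and parent of any point in $O(\log T)$ operations. By (2), the coefficients of a lever take constant time to compute.

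*Finding the pivots.* Maintain the vertices of the upper hull of the requirement points from the current pivot to $t_i$. At a fresh start, build this hull from the new points. At other starts, append the new points by the usual stack scan. In Step 2, if $\ell$ contains the first edge, delete the first vertex. Each point is inserted and deleted at most once. This work, the scans in Step 1, and the hull in #2 cost $O(T)$ in all.

*Finding the end of a turn.* Event (a) occurs at a value of the price of $w$ given by (4). Event (c) occurs when $\ell$ contains the first edge of the upper hull, which determines $h(w)$. For $k\ge1$, event (b) occurs when

$$h(w)+(s-t_k)p(w)=R_s.$$

The left side is continuous and increasing in $h(w)$, and is affine on each run of $\Gamma_k$. Binary search in the list of runs finds the required height. One search in the tree, or a direct calculation on the ray, then finds the first point backward from $w$ at which one of these thresholds is reached.

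*Recovering the solution.* Follow parents from the last point of $\Gamma_n$. At most $n$ searches give the vertices of the plan, and its second differences give $y$.

Parts (i) and (ii) now follow from Theorems 2 and 3.

For (iii), let $d$ be the common second difference. If $d\le0$, then $n\le2$, so there are $O(T)$ runs and $N=O(T)$ by (6). If $d>0$, then $t_j=j$ for $j<n$, and $m_1=\dots=m_{n-2}=d$. Except on the last two staircases, the quantity $M$ in (5) lies between $d$ and $Td$. There are thus $O(T\log T)$ runs.

We claim that for $i\le n-2$, every vertical segment of $\Gamma_i$ has price $0$ or $d$. The ray has price $0$, and all other vertical portions are lever images of earlier ones. The image of price $0$ or $d$ under $(k,s,i)$ satisfies

$$a'(i-s)=d\sum_{j=k'}^{i-1}(s-j),\qquad k'\in\{k,k+1\}.$$

The sum is nonpositive if $i>2s-k'$. Otherwise it equals $\sum_{j=i}^{2s-k'}(j-s)\ge i-s$. So $a'$ cannot lie strictly between $0$ and $d$, and the claim follows by induction.

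These staircases therefore have at most two corners each. Applying (6) to the last two gives $N=O(T)$, which proves (iii). ∎

## 8. A CASE WITH MANY LINEAR PIECES

The next result shows that the staircases cannot be listed explicitly in polynomial time, even for small data. It also shows that $\sqrt T$ is the correct power in Theorem 3. It is not a lower bound on the time needed to solve (1).

**Theorem 5:** For every $J\ge1$ there is a problem with $T=12J^2+20J$ and integer data of magnitude $O(T^2)$ for which $N\ge2^{J-1}$.

Proof: We divide the horizon into sections of three kinds. Offsets are measured from the beginning of the section.

| Kind | Length | Weights | Offsets of requirement points |
|---|---|---|---|
| I | 3 | 6 at offset 0 | 1 |
| II | 3 | 3 at offset 0 | 2 |
| III | 8 | 5 at offset 0, and 5 at offset 2 | 1 and 3 |

For $q=2J,2J-2,\dots,2$ in turn, lay down a *round* consisting of $2q$ sections of kind I, then $2q$ of kind II, then one of kind III. The total length is $12J^2+20J$. Omit the weight at time $0$, place weight $4$ at $T$, and put $\bar R_t=\sum_jm_j(t_j-t)_+$.

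Give the $\nu$th section a reference line of slope $3\nu$. The first line starts at the origin. Each later line starts where its predecessor ends, except that it starts one unit lower in the first section of kind II of each round. Place the listed requirement points on the reference lines, and put $R_t=0$ at other dates. All data are integers of magnitude $O(T^2)$. Replacing $R$ by its running maximum would make it nondecreasing without changing the plans.

Let $u$ denote height above the reference line. By (4), the levers across sections of kinds I and II act respectively by

$$(a,u)\mapsto(3-a/2,\,-2u),\qquad (a,u)\mapsto(6-2a,\,-u/2).$$

These maps are inverse to each other.

When $u>0$ and $0\le a\le4$, a section of kind III can be crossed in two ways. One uses pivots at offsets $1$ and $3$, with a bend at offset $2$. The bend is convex, and the price there is $5-a\in[1,5]$. The other uses only the pivot at offset $3$, and passes above the point at offset $1$. The two maps are

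$$(a,u)\mapsto(a/5,\,5u),\qquad (a,u)\mapsto(4-3a/5,\,-5u/3).\tag{7}$$

Suppose that a state enters round $q$ with $0\le a\le4$ and $|u|\le4^{-q}/2$. The sections of kinds I and II return its price to the entering value, through intermediate values in $[1,3]$. They change $u$ to $u+4^{-q}$, which is positive. Both maps (7) then apply. Both results satisfy

$$0\le a\le4,\qquad |u|\le\tfrac{15}{2}\,4^{-q}<\tfrac12\,4^{-(q-2)},$$

as the next round requires.

Throughout, each price lies between zero and the weight at its date, and $|u|\le3/2$. Every slope is within $3/2$ of its reference slope. The polygons are therefore convex between sections and nonnegative, so they are plans. Lemma 1 shows that they are optimal at their prices.

Start at time $0$ with $u=0$ and price $-4$. Since $m_0=0$, this has the same effect as price $2$ at a date of weight $6$. Each map above is one-to-one in each coordinate, and the two maps (7) have disjoint ranges in each coordinate. After $J$ rounds we obtain $2^J$ states at $n$ with distinct prices and distinct heights.

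By (3), at most one of these prices lies in the interior of any linear piece of $W_n$. At most $N+1$ lie at ends of pieces. Hence $2^J\le2N+1$, and $N\ge2^{J-1}$. ∎
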